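\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\datasets}{\mathcal{D}}
\DeclareMathOperator{\pp}{PolyPlace}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Sm}{SS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}

\title{PolyPlace as a Maximum:\\ A Short Proof of Privacy and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth sensitivity lets a differentially private mechanism add less noise on easier datasets. Hladík and Tětek introduced the $\pp$ distribution for this purpose. They proved that it gives $\eps$-differential privacy for every smoothness parameter $\gamma<\eps$, and that both the noise and its variance approach those of the Laplace distribution as $\gamma/\eps\to0$.

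We give a shorter proof of their theorem, with the same distribution and the same range of parameters. We observe that the two-branch $\pp$ density is a pointwise maximum of weighted powers of one simple kernel. The kernel changes by a factor of at most $e^\gamma$ between adjacent datasets, and the power is $\eps/\gamma$, so privacy follows. Both accuracy claims follow from a single comparison with a Pareto density.
\end{abstract}

\section{Introduction}

The basic way to answer a numerical query with differential privacy is to add Laplace noise \cite{DMNS}. The scale of this noise is dictated by the worst pair of adjacent datasets, however far that pair is from the actual input. Nissim, Raskhodnikova, and Smith \cite{NRS} showed that the scale may instead follow the \emph{$\gamma$-smooth sensitivity} $\Sm_q^\gamma(D)$, which can be much smaller. The price is a harder privacy analysis: when the dataset changes, the output distribution is both shifted and rescaled.

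Hladík and Tětek \cite{HT} found a noise distribution, called $\pp$, for which the cost of the rescaling vanishes as $\gamma/\eps\to0$. Their main result is the following.

\begin{theorem}[Hladík and Tětek; informal version of Theorem~\ref{thm:main}]
For any real-valued query $q$ and any $0<\gamma<\eps$, adding $\pp(\Sm_q^\gamma(D)/\gamma,\,\eps/\gamma)$ noise to $q(D)$ is $\eps$-DP. As $\gamma/\eps\to0$, this noise approaches $\Lap(\Sm_q^\gamma(D)/\eps)$, both in distribution and in variance.
\end{theorem}

The $\pp$ density is glued together from two different power functions, and its formula gives little hint of why it should be private. In this paper, we rewrite the density so that its privacy follows from one elementary inequality. The distribution and the theorem are due to \cite{HT}. Our contribution is the proof, which uses none of their lemmas.

\subsubsection*{The New Proof vs.\ the Original Proof}

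The only earlier proof we know of is the one in \cite{HT}. It joins the output distributions on two adjacent datasets by a continuous path and integrates the privacy loss along it. This requires the partial derivatives of both branches with respect to shift and scale, a check of regularity at the origin and where the branches meet, and a sign analysis on each branch \cite[Lemmas 9--12]{HT}. The variance is computed in closed form and then Taylor expanded, and the Laplace limit is proved separately for each branch \cite[Lemma 13, Corollary 14, Lemma 15]{HT}.

Our proof compares the two datasets directly. It needs no path, no multivariable calculus, and no case distinction according to which branch each dataset uses. The only derivative we take locates the maximum of a function of one variable. We also bypass the closed form of the variance, which is not part of the theorem, and get explicit upper and lower bounds in its place.

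\subsection{Technical Overview}

Call a positive function of the dataset \emph{$\beta$-smooth} if it changes by a factor of at most $e^\beta$ between adjacent datasets. A mechanism is $\eps$-DP if its density at each output is $\eps$-smooth. Smoothness is preserved by positive constant factors and by pointwise maxima, and raising a function to a power $\alpha>0$ multiplies $\beta$ by $\alpha$.

We build the density $f_{s,\alpha}$ of $\pp(s,\alpha)$ from just these operations. Lemma~\ref{lem:max} shows that
\begin{equation}\label{eq:max}
f_{s,\alpha}(x)=c_\alpha\,\max_{t>0}\;t^{\alpha-1}K_t(s,x)^\alpha,
\qquad\text{where}\qquad
K_t(s,x)=\frac{4s}{\big(s+\max\{s,\,|x|+t\}\big)^2}
\end{equation}
and $c_\alpha$ depends only on $\alpha$. This also explains the two branches of the density: the maximum is attained either at the corner $|x|+t=s$ or at a stationary point. Lemma~\ref{lem:kernel} shows that for each fixed $t$, the kernel with center $q(D)$ and scale $s=\Sm_q^\gamma(D)/\gamma$ is $\gamma$-smooth. With $\alpha=\eps/\gamma$, the density is therefore $\eps$-smooth.

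For accuracy, we note that the outer branch of $f_{s,\alpha}$ is a multiple of a two-sided Pareto density. Lemma~\ref{lem:pareto} shows that this Pareto density is within a factor $1+O(1/\alpha)$ of $f_{s,\alpha}$ on the whole line. Its variance and its limit are easy to compute, and both transfer to $\pp$.

\subsection{Related Work}

Nissim, Raskhodnikova, and Smith \cite{NRS} used smooth sensitivity with generalized Cauchy noise to get pure differential privacy. Bun and Steinke \cite{BS} added Student's T distribution, as well as several distributions for concentrated differential privacy. Both works account for shifting and rescaling separately. The insight that $\pp$ lets the two share one privacy budget is from \cite{HT}. Recently, Yamamoto and Shibuya \cite{YS} also treated the two together, for densities that satisfy a certain functional equation. They list mechanisms using $\pp$ among the future extensions of their approach. Other routes to instance-dependent noise, which we do not need here, include the inverse sensitivity mechanism \cite{AD} and the piecewise Laplace mechanism \cite{Durfee}.

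Building a Lipschitz function as an envelope of simpler ones is a classical idea, familiar from McShane's extension theorem \cite{McShane}. Smooth sensitivity is itself defined by such an envelope, and Borgs, Chayes, Smith, and Zadik \cite{BCSZ} used envelopes of densities to extend private algorithms to larger domains. Their general construction turns $\eps$ into $2\eps$. There is no such loss here, because the constant $c_\alpha$ does not depend on the dataset. To our knowledge, the representation \eqref{eq:max} is new.

\section{Preliminaries}

\subsection{Differential Privacy}

Let $\datasets$ be a set of datasets with a symmetric adjacency relation $\sim$, and let $d$ be the corresponding graph distance. A mechanism $M$ is \emph{$\eps$-differentially private} ($\eps$-DP) if $\Pr[M(D)\in A]\le e^\eps\Pr[M(D')\in A]$ for all $D\sim D'$ and all measurable $A$. When the outputs have densities, it is enough to prove the same inequality for the densities at every point.

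\begin{definition}[Smooth sensitivity \cite{NRS}]
The local sensitivity and the $\gamma$-smooth sensitivity of a query $q:\datasets\to\R$ are
\[
\LS_q(D)=\sup_{D'\sim D}|q(D)-q(D')|,
\qquad
\Sm_q^\gamma(D)=\sup_{E\in\datasets}e^{-\gamma d(D,E)}\LS_q(E).
\]
\end{definition}

As usual, we assume that these quantities are finite. We use only the following standard properties, which we verify in Appendix~\ref{sec:deferred}.

\begin{fact}\label{fact:smooth}
If $D\sim D'$, then $|q(D)-q(D')|\le\Sm_q^\gamma(D)\le e^\gamma\Sm_q^\gamma(D')$. The same holds with $D$ and $D'$ exchanged.
\end{fact}

\subsection{Calculus}

We use that $\cosh$ and $\sinh$ are increasing on $[0,\infty)$, that $\cosh z+\sinh z=e^z$, and that $z\le\sinh z$ for $z\ge0$. The distribution $\Lap(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$. To pass from densities to distributions, we use Scheffé's lemma.

\begin{fact}[\cite{Scheffe}]\label{fact:scheffe}
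If probability densities on $\R$ converge pointwise to a probability density, then the corresponding distributions converge in total variation, and hence in distribution.
\end{fact}

\section{The PolyPlace Mechanism}

\begin{definition}[\cite{HT}]\label{def:pp}
For $s>0$ and $\alpha>1$, put $b=(1-1/\alpha)^\alpha$ and $N_\alpha=\frac{\alpha}{2(\alpha-1+2b)}$. Writing $u=|x|/s$, the density of $\pp(s,\alpha)$ is
\[
f_{s,\alpha}(x)=\frac{N_\alpha}{s}\cdot
\begin{cases}
(\alpha-1)(1-u)^{\alpha-1} & \text{if } u<1/\alpha,\\[2pt]
(\alpha+1)(1-\alpha^{-2})^\alpha(1+u)^{-\alpha-1} & \text{if } u\ge1/\alpha.
\end{cases}
\]
We take $\pp(0,\alpha)$ to be the point mass at $0$.
\end{definition}

Appendix~\ref{sec:deferred} contains the one-line check that $f_{s,\alpha}$ integrates to $1$. Here is the full statement of the theorem.

\begin{theorem}[{\cite[Theorem 8]{HT}}]\label{thm:main}
For every query $q:\datasets\to\R$ and all $0<\gamma<\eps$, the mechanism
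\[
M(D)=q(D)+\pp\left(\frac{\Sm_q^\gamma(D)}{\gamma},\frac{\eps}{\gamma}\right)
\]
is $\eps$-DP. As $\gamma/\eps\to0$, we have
\[
\Var(M(D))=\big(1+O(\gamma/\eps)\big)\,\frac{2\Sm_q^\gamma(D)^2}{\eps^2},
\]
and $\pp(a/\gamma,\eps/\gamma)\xrightarrow{\mathrm d}\Lap(a/\eps)$ for every $a>0$.
\end{theorem}

\begin{proof}
The last two claims are Corollaries~\ref{cor:variance} and~\ref{cor:laplace}. For privacy, fix $D\sim D'$ and set
\[
\alpha=\eps/\gamma,\qquad \mu=q(D),\quad \mu'=q(D'),\qquad s=\Sm_q^\gamma(D)/\gamma,\quad s'=\Sm_q^\gamma(D')/\gamma.
\]
If $s$ or $s'$ is zero, Fact~\ref{fact:smooth} gives $s=s'=0$ and $\mu=\mu'$, so the two outputs coincide. Otherwise, it gives
\begin{equation}\label{eq:adjacent}
|\log(s'/s)|\le\gamma
\qquad\text{and}\qquad
|\mu-\mu'|\le\gamma\min\{s,s'\}.
\end{equation}
Lemmas~\ref{lem:max} and~\ref{lem:kernel} below then show that for every $x\in\R$,
\begin{align*}
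f_{s,\alpha}(x-\mu)
&=c_\alpha\max_{t>0}\,t^{\alpha-1}K_t(s,x-\mu)^\alpha\\
&\le c_\alpha\max_{t>0}\,t^{\alpha-1}\big(e^\gamma K_t(s',x-\mu')\big)^\alpha
=e^{\eps}f_{s',\alpha}(x-\mu').\qedhere
\end{align*}
\end{proof}

\subsection*{Proving Privacy}

Recall that $K_t(s,x)=4s/(s+\max\{s,|x|+t\})^2$. The first lemma is an identity about a single density. The second compares two datasets, and involves neither $\alpha$ nor the density.

\begin{lemma}\label{lem:max}
Let $s>0$, $\alpha>1$, and $c_\alpha=(\alpha-1)N_\alpha$. Then for every $x\in\R$,
\[
f_{s,\alpha}(x)=c_\alpha\max_{t>0}\,t^{\alpha-1}K_t(s,x)^\alpha.
\]
\end{lemma}

\begin{proof}
Multiplying $s$, $x$, and $t$ by $\lambda>0$ divides both $f_{s,\alpha}(x)$ and $t^{\alpha-1}K_t(s,x)^\alpha$ by $\lambda$, so we may assume $s=1$. With $u=|x|$, we are maximizing over $t>0$ the continuous function
\[
\phi(t)=
\begin{cases}
t^{\alpha-1} & \text{if } t\le1-u,\\
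4^\alpha\,t^{\alpha-1}(1+u+t)^{-2\alpha} & \text{if } t\ge1-u.
\end{cases}
\]
The first expression is increasing. The second has logarithmic derivative $\frac{\alpha-1}{t}-\frac{2\alpha}{1+u+t}$, so it increases up to $t_0=\frac{\alpha-1}{\alpha+1}(1+u)$ and decreases afterwards. Hence $\phi$ is largest at $\max\{1-u,t_0\}$.

We have $1-u>t_0$ exactly when $u<1/\alpha$, and then the maximum is $(1-u)^{\alpha-1}$. Otherwise, since $1+u+t_0=\frac{2\alpha}{\alpha+1}(1+u)$, the maximum is
\[
\phi(t_0)=\Big(\frac{\alpha-1}{\alpha+1}\Big)^{\alpha-1}\Big(\frac{\alpha+1}{\alpha}\Big)^{2\alpha}(1+u)^{-\alpha-1}
=\frac{\alpha+1}{\alpha-1}\,(1-\alpha^{-2})^\alpha(1+u)^{-\alpha-1}.
\]
Multiplied by $c_\alpha$, these are the two branches in Definition~\ref{def:pp}.
\end{proof}

\begin{lemma}\label{lem:kernel}
Suppose that $s,s'>0$ and $\mu,\mu'\in\R$ satisfy \eqref{eq:adjacent}. Then for all $x\in\R$ and $t>0$,
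\[
K_t(s,x-\mu)\le e^\gamma K_t(s',x-\mu').
\]
\end{lemma}

\begin{proof}
Let $m=\sqrt{ss'}$ and $\Delta=2m\sinh(\gamma/2)$. By \eqref{eq:adjacent}, the numbers $s,s'$ are $me^{\pm\rho}$ for some $0\le\rho\le\gamma/2$, and we get
\[
s+s'\le2m\cosh(\gamma/2),\qquad |s-s'|\le\Delta,\qquad |\mu-\mu'|\le\gamma m\le\Delta.
\]
Let $y=\max\{s,|x-\mu|+t\}$ and $y'=\max\{s',|x-\mu'|+t\}$. Each entry of the maximum moves by at most $\Delta$, so $y'\le y+\Delta$. Since $y\ge s$ and $s'-s+\Delta\ge0$,
\[
\frac{s'+y'}{s+y}
\le1+\frac{s'-s+\Delta}{s+y}
\le1+\frac{s'-s+\Delta}{2s}
=\frac{s+s'+\Delta}{2s}
\le\frac{2me^{\gamma/2}}{2s}
=e^{\gamma/2}\sqrt{\frac{s'}{s}}.
\]
Squaring and rearranging gives $4s/(s+y)^2\le e^\gamma\cdot4s'/(s'+y')^2$, which is the claim.
\end{proof}

\subsection{Properties of the PolyPlace Distribution}

We compare $f_{s,\alpha}$ with the two-sided Pareto (Lomax) density
\[
g_{s,\alpha}(x)=\frac{\alpha}{2s}\Big(1+\frac{|x|}{s}\Big)^{-\alpha-1}.
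\]

\begin{lemma}\label{lem:pareto}
For all $s>0$, $\alpha>1$, and $x\in\R$,
\[
(1-1/\alpha)^2\le\frac{f_{s,\alpha}(x)}{g_{s,\alpha}(x)}\le(1-1/\alpha)^{-2}.
\]
\end{lemma}

\begin{proof}
Let $v=\min\{|x|/s,\,1/\alpha\}$. On both branches, Definition~\ref{def:pp} reads
\[
\frac{f_{s,\alpha}(x)}{g_{s,\alpha}(x)}=\frac{\alpha-1}{\alpha-1+2b}\cdot(1-v^2)^\alpha\cdot\frac{1+v}{1-v}.
\]
The first factor lies in $[1-1/\alpha,1]$ because $0<2b\le2/e<1$. So does the second, by Bernoulli's inequality $(1-v^2)^\alpha\ge1-\alpha v^2$. The third lies in $[1,(1-1/\alpha)^{-2}]$ because $1+v\le(1-v)^{-1}$.
\end{proof}

\begin{corollary}\label{cor:variance}
Let $r=\gamma/\eps<1/2$ and $V=2\Sm_q^\gamma(D)^2/\eps^2$. Then
\[
\frac{1-r}{1-2r}\,V\le\Var(M(D))\le\frac{V}{(1-r)^3(1-2r)}.
\]
In particular, $\Var(M(D))=(1+O(r))\,V$ as $r\to0$.
\end{corollary}

\begin{proof}
Let $\alpha=1/r>2$ and $s=\Sm_q^\gamma(D)/\gamma$; the case $s=0$ is trivial. Substituting $w=1+|x|/s$,
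\[
\int_\R x^2g_{s,\alpha}(x)\,dx
=\alpha s^2\int_1^\infty\frac{(w-1)^2}{w^{\alpha+1}}\,dw
=\alpha s^2\Big(\frac1{\alpha-2}-\frac2{\alpha-1}+\frac1\alpha\Big)
=\frac{2s^2}{(\alpha-1)(\alpha-2)},
\]
which equals $V/((1-r)(1-2r))$. By Lemma~\ref{lem:pareto}, the second moment of $f_{s,\alpha}$ is between $(1-r)^2$ and $(1-r)^{-2}$ times this value. As $f_{s,\alpha}$ is even, this second moment is the variance.
\end{proof}

\begin{corollary}\label{cor:laplace}
The total variation distance between $\pp(a/\gamma,\eps/\gamma)$ and $\Lap(a/\eps)$ depends only on $\gamma/\eps$, and it tends to $0$ as $\gamma/\eps\to0$.
\end{corollary}

\begin{proof}
Let $\alpha=\eps/\gamma$. Rescaling by $\eps/a$ preserves the distance and turns the two distributions into $\pp(\alpha,\alpha)$ and $\Lap(1)$. As $\alpha\to\infty$, Lemma~\ref{lem:pareto} gives, for every $x$,
\[
f_{\alpha,\alpha}(x)=\big(1+O(1/\alpha)\big)\cdot\frac12\Big(1+\frac{|x|}{\alpha}\Big)^{-\alpha-1}\longrightarrow\frac12e^{-|x|}.
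\]
Fact~\ref{fact:scheffe} completes the proof.
\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Fact~\ref{fact:smooth}]
Taking $E=D$ in the definition gives $|q(D)-q(D')|\le\LS_q(D)\le\Sm_q^\gamma(D)$. For every $E$ we have $d(D',E)\le d(D,E)+1$, so each term in the supremum defining $\Sm_q^\gamma(D)$ is at most $e^\gamma$ times the corresponding term for $D'$. The roles of $D$ and $D'$ can be exchanged because $\sim$ is symmetric.
\end{proof}

\begin{proof}[Proof that $f_{s,\alpha}$ is a probability density]
The function is positive and even. Integrating the two branches in $u$ and using $(1-\alpha^{-2})^\alpha(1+1/\alpha)^{-\alpha}=b$, we get
\[
\int_\R f_{s,\alpha}(x)\,dx
=2N_\alpha\Big(\frac{\alpha-1}{\alpha}\,(1-b)+\frac{\alpha+1}{\alpha}\,b\Big)
=2N_\alpha\,\frac{\alpha-1+2b}{\alpha}=1.\qedhere
\]
\end{proof}

\end{document}
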